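# The Label and Query Complexity of Agnostic Learning with Noisy Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification with a labeling oracle and a noisy oracle that says which of two instances is more likely to be positive. Under restrictive noise conditions, such comparisons are known to reduce the label complexity to that of a threshold. We determine what they achieve with no assumption on the data. For VC dimension $d$ and excess error $\varepsilon$, the minimax label complexity with accurate comparisons is $\tilde\Theta(\min\{d/\varepsilon^2,1/\varepsilon^3\})$. It is therefore bounded independently of dimension, but exceeds that of a threshold by a factor of up to $1/\varepsilon$. More generally, we determine the label and total query complexity, up to logarithms, in terms of the noise rate, the approximation error of the class and the error of the comparison oracle. One algorithm attains both bounds. For halfspaces under log-concave distributions, we give a polynomial-time algorithm whose excess over the Bayes error is nearly linear in the approximation error, however noisy the labels are.

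## 1 Introduction

An expert who cannot predict an outcome can often say which of two cases is more promising. Xu, Zhang, Miller, Singh and Dubrawski [19] asked how much such comparisons reduce the number of labels, and the total number of queries, needed to learn a classifier. They showed that the label complexity can fall to that of learning a threshold. Their analysis covers two situations: the class contains the Bayes classifier and the noise satisfies a Tsybakov condition, or some classifier in the class has error $O(\varepsilon)$.

In applications, labels are usually noisy and the class is usually misspecified as well. Locating one threshold is then not enough. Suppose the class must give the same prediction to two equally large groups, which are positive with probabilities $0.70$ and $0.31$. The right prediction depends on these numbers, and no ordering reveals them. Without comparisons this agnostic problem needs $\tilde\Theta(d\beta^2/\varepsilon^2+d/\varepsilon)$ labels in the worst case, where $\beta$ is the least error in the class [3, 11]. To our knowledge, the corresponding rates with comparisons were unknown.

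**Our Contributions:** Let $a$ be the gap between $\beta$ and the Bayes error, and let $\rho$ be the ranking regret of the comparison oracle (Condition 2). Put
$$A=a/\varepsilon,\qquad B=\beta/\varepsilon,\qquad K=\rho/\varepsilon^2 .$$

- We give an algorithm for every VC class with the label and total query complexity in Table 1. When $K$ is below a constant, it needs only $\tilde O(AB^2)\le \tilde O(\varepsilon^{-3})$ labels, whatever the class.
- We prove matching lower bounds. They hold for improper learners, and the label bounds hold for any finite budget of comparisons.
- We quantify the cost of comparison noise. Once $K$ exceeds a constant, at least $\Omega(dA^2)$ labels are needed. The cost then grows with $K$ until it reaches the label-only rate.
- For halfspaces under isotropic log-concave distributions with $a\le\varepsilon$ and $\rho\le\varepsilon^2$, we reach the Bayes error plus $O(\varepsilon\log^2(1/\varepsilon))$ in polynomial time with $\tilde O(\varepsilon^{-2})$ labels.

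**Table 1.** Minimax complexity for VC dimension $d$, up to logarithmic factors, for $C_0\le A\le B\le 1/\varepsilon$. Here $c_0$ and $C_0$ are absolute constants.

| Comparisons | Work | # Label | # Query |
|---|---|---|---|
| None | [3, 11] | $dB^2+d/\varepsilon$ | $dB^2+d/\varepsilon$ |
| $K\le c_0$ | This paper | $B^2\min\{d,A\}$ | $B^2\min\{d,A\}+dAB+d/\varepsilon$ |
| $K\ge C_0$ | This paper | $B^2\min\{d,A\}+d\min\{B,KA\}^2+d\min\{K,1/\varepsilon\}$ | $B^2\min\{d,A\}+dB\min\{B,KA\}+d/\varepsilon$ |

Accurate comparisons help even if they cost as much as labels. For large $d$ the term $d\beta^2/\varepsilon^2$ becomes $d\beta a/\varepsilon^2$, so one factor of the noise rate is replaced by the approximation error.

## 2 Preliminaries

**Notations:** Let $(X,Y)$ have an arbitrary distribution on $\mathcal X\times\{-1,1\}$, and let $f(x)=\mathbb E[Y\mid X=x]$. The error of a classifier is $\mathrm{err}(h)=\mathbb E[1-fh]/2$. Writing $\mathrm{err}_{\rm Bayes}$ for the error of $\mathrm{sign}(f)$, we have
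$$\mathrm{err}(h)-\mathrm{err}_{\rm Bayes}=\mathbb E[(-fh)_+].\tag{1}$$
The class $\mathbb C$ has VC dimension $d\ge1$, and $h^*$ minimizes the error in $\mathbb C$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $1/\varepsilon$ and $1/\delta$.

**Problem Setup:** The learner chooses a pool size in advance and receives i.i.d. unlabeled points $X_1,\dots,X_n$. It may request labels $Y_i$ and comparisons $Z(X_i,X_j)\in\{-1,1\}$, where $1$ means that $X_i$ is judged more likely to be positive. Comparisons may be random, asymmetric and intransitive. Answers are independent given the pool, and a repeated query returns the same answer.

The learner must output a classifier $\hat h$, which makes no further queries, with $\mathrm{err}(\hat h)\le\mathrm{err}(h^*)+\varepsilon$ with probability at least $1-\delta$. We write $\mathsf{SC}_{\rm label}$ and $\mathsf{SC}_{\rm comp}$ for its worst-case numbers of queries of each type.

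**Condition 1 (Labeling Oracle).** $\mathrm{err}(h^*)\le\beta$ and $\mathrm{err}(h^*)-\mathrm{err}_{\rm Bayes}\le a$, where $\varepsilon\le a\le\beta\le1$.

**Condition 2 (Comparison Oracle).** For independent $X,X'$, the *ranking regret* satisfies
$$\mathbb E\Big[\,|f(X)-f(X')|\;\mathbf 1\{Z(X,X')(f(X)-f(X'))<0\}\Big]\le\rho .$$

The learner knows the bounds $a,\beta,\rho$. The conditions only name parameters, since every instance satisfies them with $a=\beta=1$ and $\rho=2$.

Up to normalization, the regret is the excess ranking risk of [4]. It is at most twice the probability of a wrong comparison. Xu et al. instead bound the probability $\nu'$ that $Z$ misorders a pair separated by $h^*$. For noiseless realizable labels the regret equals $2\nu'$, but in general neither condition implies the other. Condition 2 does not tie the oracle to the learner's choice of class. Section 6.3 shows that accuracy across the Bayes boundary alone would not be enough.

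## 3 Sort, Bisect and Audit (SBA)

### 3.1 Algorithm Description

Like the ADGAC subroutine of [19], SBA starts by sorting a sample. It then estimates $f$ along the whole list. On a block whose two neighbors have nearly equal mean labels, $f$ is nearly constant. Other blocks are bisected, down to the resolution at which the ordering can be trusted. If comparisons are poor, the blocks that remain are labeled directly.

**Subroutine 1: SBA.**

*Input:* a distribution $Q$ on $\mathcal X$, a bound $\rho$ on the regret under $Q$, and parameters $0<\varepsilon\le\frac12$, $0<\gamma\le\alpha\le\frac12$ and $D\ge1$. Set
$$\bar K=\max\{1,\rho/\varepsilon^2\},\quad L=\log_2\frac4{\gamma\varepsilon},\quad J=\frac{L^2}{\alpha},\quad \tau_w=\gamma+\frac{\varepsilon}{Jw}.$$
Let $b$ be the power of two in $(\bar K\varepsilon/2,\bar K\varepsilon]$. Let $N$ be the least power of two with
$$N\ge\frac{100}{\varepsilon}\Big(D\min\{J\bar K,1/\gamma\}+JL/\gamma\Big).$$

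1. Draw $N$ points from $Q$. If $\bar K\varepsilon\ge1$, request all labels and return $g_i=Y_i$.
2. Sort the points in increasing order $x_1,\dots,x_N$ by randomized Quicksort, presenting each pair to the oracle in random order.
3. For each power of two $w\in[b,1]$, cut the list into $1/w$ equal *blocks of width $w$*. Let $I^-$ and $I^+$ be the left and right neighbors of a block $I$ at the same width. When it is needed, compute $\hat F(I)$ as the average label at $\lceil100L/\tau_w^2\rceil$ distinct random positions of $I$. A missing left neighbor has $\hat F=-1$, and a missing right neighbor has $\hat F=1$.
4. Visit the block of width 1. To visit a block $I$ of width $w$:
   - If $\hat F(I^+)-\hat F(I^-)\le\alpha|\hat F(I^-)|+4\tau_w$, call $I$ *flat* and set $g_i=\hat F(I^-)$ on $I$.
   - Otherwise, if $w>b$, visit both halves of $I$.
   - Otherwise call $I$ *steep*. If $\rho\le\varepsilon^2$, set $g_i=\hat F(I^-)$ on $I$. If $\rho>\varepsilon^2$, *audit* $I$ by setting $g_i=Y_i$.

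*Output:* $(x_i,g_i)_{i\le N}$. The subroutine aborts with $g=0$ if it would exceed the budgets in Theorem 3.

### 3.2 Theoretical Analysis of SBA

**Theorem 3.** There is an absolute constant $C_1\ge1$ with the following property. Fix a family $\Phi$ of functions $\mathcal X\to\{-1,0,1\}$ with $\ln|\Phi|\le D$. With probability at least $9/10$:

(a) Every $\varphi\in\Phi$ satisfies
$$\Big|\frac1N\sum_i g_i\varphi(x_i)-\mathbb E_Q[f\varphi]\Big|\le C_1\big(\varepsilon+\alpha\,\mathbb E_Q|f\varphi|+\gamma\,\mathbb E_Q|\varphi|\big).$$

(b) If $\rho\le\varepsilon^2$, then $|g_i-f(x_i)|\le2\alpha|f(x_i)|+14\gamma+r_i$ for numbers $r_i\ge0$ whose average is at most $C_1\varepsilon$.

SBA uses $O(N\log N)$ comparisons and $O(L^3/(\alpha\gamma^2))$ labels. If $\rho>\varepsilon^2$, it uses $O(N\min\{1,J\bar K\varepsilon\})$ further labels.

## 4 AVID-SBA: Agnostic Learning of Any VC Class

We combine SBA with a version of Hanneke's AVID procedure [11], which confines the expensive part of the problem to a region of mass $O(\beta)$. Let $P$ be the uniform distribution on a large pool, and let $\mathrm{err}_U(h)=\mathbb E_P[\mathbf 1_U(1-fh)/2]$. Appendix D specifies how each estimate is computed.

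**Algorithm 2: AVID-SBA.**

*Phase 1.* Set $U=\mathcal X$, $V=\mathbb C$ and $t=1$. While $t>\varepsilon$ and $V\neq\emptyset$:

1. Let $W$ consist of all majority votes of three members of $V$, with repetition allowed. Fix $h_0\in V$. Using SBA, compute for each $h\in W$ an estimate $e(h)$ of $\mathrm{err}_U(h)-\mathrm{err}_U(h_0)$ to within $t/100$.
2. Let $\bar h$ minimize $e$ over $W$, and record $(U,\bar h)$. Keep in $V$ only those $h$ with $e(h)\le e(\bar h)+t/50$.
3. While some $h_1,h_2\in V$ have $P(U\cap\{h_1\ne h_2\})>3t/4$, remove $\{h_1\ne h_2\}$ from $U$.
4. Set $t\leftarrow3t/4$.

If $V\ne\emptyset$ at the end, also record $(U,\bar h)$ for any $\bar h\in V$.

*Phase 2.* For each recorded pair with $P(U^c)\le10\beta$, learn some $h\in\mathbb C$ on $U^c$. Use SBA if $d>A$, and labels alone otherwise. Form the candidate that equals $\bar h$ on $U$ and $h$ on $U^c$.

*Phase 3.* Select a candidate by pairwise tests with labels.

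**Theorem 4.** There is an absolute constant $c_0>0$ such that the following holds under Conditions 1 and 2. AVID-SBA, run at accuracy $\varepsilon/12$, returns $\hat h$ with $\mathrm{err}(\hat h)\le\mathrm{err}(h^*)+\varepsilon$ with probability at least $1-\delta$. Its complexities are
$$\mathsf{SC}_{\rm label}=\tilde O\Big(B^2\min\{d,A\}+\mathbf 1\{K>c_0\}\cdot d\big(\min\{B,KA\}^2+\min\{K,1/\varepsilon\}\big)\Big),$$
$$\mathsf{SC}_{\rm label}+\mathsf{SC}_{\rm comp}=\tilde O\Big(B^2\min\{d,A\}+dB\min\{B,(1+K)A\}+d/\varepsilon\Big).$$
For $K\le c_0$, the logarithmic factors in the label bound do not involve $d$.

Under a Tsybakov condition with $h^*$ equal to the Bayes classifier, the optimal exponent of $1/\varepsilon$ in the label complexity is $2\kappa-2$ [19]. Dropping the Bayes assumption changes this exponent.

**Theorem 5.** Fix $\kappa>1$ and $\mu>0$, and let $\varepsilon$ be small. Suppose that $\mathrm{err}(h)-\mathrm{err}(h^*)\ge\mu\Pr[h\ne h^*]^\kappa$ for all $h\in\mathbb C$, and that $\rho\le c\mu^2\varepsilon^{2\kappa}$ for a small absolute constant $c$. Then $\tilde O(\varepsilon^{-(3\kappa-3)})$ labels suffice to ensure $\Pr[\hat h\ne h^*]\le\varepsilon$ with probability $7/8$. For some finite class, $\Omega(\varepsilon^{-(3\kappa-3)})$ labels are necessary even if $\rho=0$.

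## 5 Boost-SBA: Efficient Learning of Halfspaces

Let $\mathbb C$ be the class of halfspaces in $\mathbb R^d$, with arbitrary offsets. Boost-SBA calls SBA once and treats $|g_i|$ as the weight of the label $\mathrm{sign}(g_i)$. This removes the label noise, but the weighted sample can be far from log-concave. Appendix E gives a boosting algorithm that works for arbitrary weights in $[0,1]$.

**Theorem 6.** Let the distribution of $X$ be isotropic log-concave. Suppose that some halfspace has error at most $\mathrm{err}_{\rm Bayes}+\varepsilon$, and that $\rho\le\varepsilon^2\le1/4$. With probability at least $7/8$, Boost-SBA returns a classifier with
$$\mathrm{err}(\hat h)\le\mathrm{err}_{\rm Bayes}+O\big(\varepsilon\log^2(1/\varepsilon)\big).$$
It uses $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ labels and runs in time $\mathrm{poly}(d,1/\varepsilon)$, assuming exact real linear algebra.

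Efficient label-only learners such as [2] guarantee error $O(\beta)+\varepsilon$, which says little when labels are very noisy. In Theorem 6 the approximation factor does not multiply the Bayes error. Efficient statistical query algorithms cannot achieve this from labels alone. Even for Gaussian $X$ and a Bayes-optimal halfspace, they need tolerance $d^{-\Omega(\log(1/\varepsilon))}$ or $2^{d^{\Omega(1)}}$ queries [6].

## 6 Lower Bounds

In this section $X$ is uniform on $[0,1]$, and $\mathbb C$ is any class containing all unions of at most $d$ intervals. These unions have VC dimension $2d$. The moment curve transfers the bounds to halfspaces in $\mathbb R^{2d}$.

We take $\delta=1/8$, $C_0=2048$ and $C_0\le A\le B\le1/\varepsilon$. A learner is *valid* if it succeeds on every instance satisfying Conditions 1 and 2. It may be improper.

### 6.1 Lower Bound on Label Complexity

**Theorem 7.** For every $K\ge0$, a valid learner has $\mathsf{SC}_{\rm label}=\Omega(B^2\min\{d,A\})$, regardless of its comparison budget. If $K\ge C_0$, then also
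$$\mathsf{SC}_{\rm label}=\Omega\big(d\min\{B,KA\}^2+d\min\{K,1/\varepsilon\}\big).$$

### 6.2 Lower Bound on Total Query Complexity

**Theorem 8.** For every $K\ge0$, a valid learner has
$$\mathsf{SC}_{\rm label}+\mathsf{SC}_{\rm comp}=\Omega\big(B^2\min\{d,A\}+dB\min\{B,(1+K)A\}+d/\varepsilon\big).$$

### 6.3 Accuracy Required of the Comparisons

By Theorems 4 and 7, dimension-free label complexity is possible for $\rho\le c_0\varepsilon^2$ and impossible for $\rho\ge C_0\varepsilon^2$. The oracle must also be accurate within each class.

**Theorem 9.** Replace Condition 2 by the promise that $Z$ correctly orders every pair with different Bayes labels. Then $\Omega(dB^2)$ labels are necessary.

Thus an approximation error of order $\varepsilon$ already restores the leading term of the label-only rate.

## 7 Conclusion

Accurate comparisons make the label complexity of agnostic learning independent of dimension, at the rate $\varepsilon^{-3}$. Theorems 4, 7 and 8 describe how this rate and the total query complexity depend on noise and misspecification. They leave open logarithmic factors, lower bounds for $A<C_0$, and the label complexity in the constant window $c_0<K<C_0$. It is also open whether the factor $\log^2(1/\varepsilon)$ in Theorem 6 can be removed.

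## Appendix A: Techniques

**Bisection on a noisy list.** Sorting errors make block means oscillate, which could cause many bisections. The tolerance $\tau_w$ grows as blocks shrink, so the regret pays for these oscillations. Measuring accuracy relative to $|f|$ lets the number of blocks depend on $A$ instead of $B$.

**Isolating the noise.** Removing large disagreement regions, and using majority votes to certify that they are noisy, is Hanneke's idea [11]. We include a short proof. This phase needs only constant relative accuracy, which SBA supplies with polylogarithmically many labels when comparisons are accurate.

**Halfspaces.** We use outlier removal and smooth boosting, as in [8, 15]. An $\varepsilon$-fraction of a log-concave distribution can be thin in only $O(\log(1/\varepsilon))$ directions. Filtering only in those directions avoids a loss in $d$.

**Lower bounds.** We interleave subpopulations with nearly opposite biases so finely that no learner can separate them. Their order is known, but the sign of their sum is not. The testing arguments are standard [3, 5].

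## Appendix B: Additional Related Work

Besides [11, 19], the closest work is [18]. It combines ranking with isotonic regression to estimate a smooth function, with a term $m^{-2/3}$ in the squared error for $m$ labels. The same isotonic rate underlies our exponent 3. That work assumes smoothness and does not treat classification relative to a class. Regret transfer from ranking to probability estimation is studied in [17]. The inference-based methods of [12, 13] use comparisons generated by a scoring function from the learner's own class. We assume no such relation between the oracle and the class.

## Appendix C: Proof of Theorem 3

Write $f_i=f(x_i)$, and write $P_N$ for the sample average. We use five events, each failing with probability at most $1/50$. If $\bar K\varepsilon\ge1$, every point counts as audited and only Steps 5 and 6 are needed. In Steps 1–4 assume $\bar K\varepsilon<1$.

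**Step 1: sorting.** Ailon and Mohri [1] prove two facts about randomized Quicksort on an arbitrary tournament. It makes $O(N\log N)$ comparisons in expectation. For any partition into positive and negative vertices, the expected number of misordered positive–negative pairs in its output equals the number in the tournament. Define
$$R=N^{-2}\sum_{i<j}(f_i-f_j)_+ .$$
Since $(f_i-f_j)_+=\int\mathbf 1\{f_i>s\ge f_j\}\,ds$, the second fact gives $\mathbb ER\le\rho/2$.

Markov's inequality gives our first two events: Quicksort uses $O(N\log N)$ comparisons, and $R\le25\rho$. Since $\rho/b\le2\varepsilon$,
$$R/b\le50\varepsilon.\tag{2}$$

**Step 2: block means.** Let $F(I)$ be the mean of $f_i$ on $I$, with $F=\hat F$ for missing neighbors. We have $\tau_w^2\ge4\gamma\varepsilon/(Jw)$, so each block contains enough positions to compute $\hat F$.

Imagine that the positions are drawn in advance for all blocks. There are at most $4/\varepsilon$ blocks. Hoeffding's inequality, applied to the positions and then to the labels, gives the third event:
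$$|\hat F(I)-F(I)|\le\tau_w\quad\text{for every block $I$ of every width $w$.}$$

**Step 3: few blocks are visited.** Fix $w$, and abbreviate $\tau=\tau_w$ and $F^\pm=F(I^\pm)$. By Jensen's inequality,
$$\sum_{I\text{ of width }w}(F^--F^+)_+\le R/w^2.\tag{3}$$
Let $\psi(u)=\int_0^u ds/(\alpha|s|+\tau)$. This function is odd, increasing and $1/\tau$-Lipschitz, and $\psi(1)\le L/\alpha$.

If $I$ fails the flatness test, then $F^+-F^->\alpha|F^-|+\tau$. On the interval of length $\alpha|F^-|+\tau$ starting at $F^-$, the denominator in $\psi$ is at most twice that length. Hence $\psi(F^+)-\psi(F^-)\ge1/2$.

The sum of $\psi(F^+)-\psi(F^-)$ over all blocks of width $w$ telescopes and is at most $4\psi(1)$. By (3), its negative terms have total size at most $R/(\tau w^2)\le RJ/(\varepsilon w)$. So at most $8L/\alpha+2RJ/(\varepsilon w)$ blocks of width $w$ fail the test.

There are at most $L$ widths. By (2), the total number of failing blocks is at most
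$$8J+4RJ/(\varepsilon b)\le208J.$$
Thus $O(J)$ blocks are visited, and the steep blocks cover at most a $208Jb$ fraction of the list. This proves the label bounds.

**Step 4: unaudited points.** The flat and steep blocks partition the list. For $i$ in such a block $I$, put
$$e_i=(f_i-F^+)_++(F^--f_i)_+ .$$
Then $|f_i-F^-|\le e_i+(F^+-F^-)_+$. Existing neighbors have at least $bN$ points, and missing neighbors contribute nothing to $e_i$. Jensen's inequality therefore gives $N^{-1}\sum_ie_i\le2R/b=O(\varepsilon)$.

If $I$ is flat, then $|f_i-g_i|\le e_i+\alpha|g_i|+7\tau_w$. Using $|g_i|\le|f_i|+|f_i-g_i|$ and $\alpha\le1/2$, we get
$$|f_i-g_i|\le2e_i+2\alpha|f_i|+14\tau_w .$$

If $I$ is steep and unaudited, then $b\le\varepsilon$ and $|f_i-g_i|\le e_i+(F^+-F^-)_++\tau_b$. Telescoping and (3) give
$$b\sum_{I\text{ of width }b}(F^+-F^-)_+\le4b+R/b=O(\varepsilon).$$

Finally, the part $\varepsilon/(Jw)$ of $\tau_w$ contributes $\varepsilon/J$ per block to a sample average, and so $O(\varepsilon)$ in total. Every unaudited point therefore satisfies
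$$|f_i-g_i|\le2\alpha|f_i|+14\gamma+r_i,\qquad N^{-1}\sum_i r_i=O(\varepsilon).\tag{4}$$
This proves (b).

**Step 5: audited points.** Condition on the sorted sample. The labels are then independent with means $f_i$. The audited set $S$ is either the whole list or a union of at most $208J$ blocks of width $b$. There are $\exp(O(JL))$ such sets, and each has $|S|/N=O(J\bar K\varepsilon)$.

Put $H=D+JL$. Hoeffding's inequality and a union bound give the fourth event: for all these sets and all $\varphi\in\Phi$,
$$\Big|\frac1N\sum_{i\in S}(Y_i-f_i)\varphi(x_i)\Big|=O\Big(\sqrt{\tfrac HN\min\{J\bar K\varepsilon,\;P_N|\varphi|\}}\Big).\tag{5}$$
We have $N\ge(H/\varepsilon)\min\{J\bar K,1/\gamma\}$. If this minimum is $J\bar K$, then (5) is $O(\varepsilon)$. Otherwise (5) is $O(\sqrt{\varepsilon\gamma P_N|\varphi|})=O(\varepsilon+\gamma P_N|\varphi|)$.

**Step 6: sampling.** We have $N\ge D/(\alpha\varepsilon)$. Bernstein's inequality gives the fifth event: for all $\varphi\in\Phi$,
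$$|P_N(f\varphi)-\mathbb E_Q f\varphi|=O(\varepsilon+\alpha\mathbb E_Q|f\varphi|),$$
$$P_N|f\varphi|\le2\mathbb E_Q|f\varphi|+O(\varepsilon),\qquad P_N|\varphi|\le2\mathbb E_Q|\varphi|+O(\varepsilon).$$
Combining these bounds with (4) and (5) proves (a). ∎

## Appendix D: Proof for AVID-SBA

We prove that running at accuracy $\varepsilon$ gives excess error at most $12\varepsilon$. Theorem 4 follows by rescaling. Put $c_1=1/(400C_1)$.

**The pool.** Phase 1 removes $O(1/\varepsilon)$ sets, because each reduces $P(U)$ by more than $3\varepsilon/4$. So all possible outputs lie in a fixed class of VC dimension $\tilde O(d/\varepsilon)$. Take $n$ to be a sufficiently large polynomial in $d/(\varepsilon\delta)$. By the VC, Hoeffding and McDiarmid inequalities, the following hold with probability $1-\delta/4$:

- The errors of $h^*$ and of every possible output under $P$ are within $\varepsilon$ of their true errors.
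- Under $P$, the classifier $h^*$ has error at most $2\beta$ and excess over the Bayes error at most $2a$.
- The regret under $P$ is at most $\rho'=\rho+c_1^2\varepsilon^2/2$.

From now on, errors refer to $P$, and we identify classifiers that agree on the pool. Then $\ln|\mathbb C|\le d\ln(n+1)$, so every call to SBA can use $D=\tilde O(d)$. The regret under $P(\cdot\mid U)$ is at most $\rho'/P(U)^2$.

The algorithm draws $T=\mathrm{poly}(d/\varepsilon,\log(n/\delta))$ points with replacement, always from regions of mass at least $\varepsilon/100$. Some pool index is drawn twice with probability at most $100T^2/(\varepsilon n)\le\delta/4$. By coupling, we may analyze the process in which every draw receives fresh oracle answers.

**Phase 1.** If $P(U)\le t/100$, the estimate $e=0$ suffices. Otherwise run SBA on $Q=P(\cdot\mid U)$ with $\alpha=\gamma=c_1$, accuracy $c_1t/P(U)$, and the functions $\varphi_h=(h_0-h)/2$ for $h\in W$. Note that
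$$\mathrm{err}_U(h)-\mathrm{err}_U(h_0)=P(U)\,\mathbb E_Q[f\varphi_h].$$

At the start of a round, any two members of $V$ disagree on mass at most $t$ within $U$. Hence $P(U)\mathbb E_Q|\varphi_h|\le3t/2$. By Theorem 3(a), every estimate has error at most $4C_1c_1t=t/100$. Taking medians over $\tilde O(1)$ runs makes this hold in all rounds with probability $1-\delta/6$.

Each run has $N=\tilde O(dP(U)/t)$ and uses $\tilde O(1)$ labels outside the audit. There is no audit if $\rho\le c_1^2\varepsilon^2/2$. Otherwise the audit uses $\tilde O(d\min\{K,1/\varepsilon\})$ labels.

**Lemma 10.** If all estimates in Phase 1 are accurate, some recorded pair has $P(U^c)\le10\beta$ and $\mathrm{err}_U(\bar h)\le\mathrm{err}_U(h^*)+\varepsilon$.

*Proof.* We first show that $\mathrm{err}_{U^c}(h^*)\ge P(U^c)/5$ as long as $h^*\in V$. This gives $P(U^c)\le10\beta$.

Consider a round that $h^*$ survives, and let $U_0$ be the value of $U$ at its start. Let $h_1,h_2$ be survivors, and put $E=U_0\cap\{h_1\ne h_2\}$. The majority of $h_1,h_2,h^*$ lies in $W$. It equals $h^*$ on $E$ and equals both $h_1$ and $h_2$ on $U_0\setminus E$. Step 2 therefore gives
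$$\mathrm{err}_E(h_j)\le\mathrm{err}_E(h^*)+t/25\qquad(j=1,2).$$
The two left sides sum to $P(E)\le t$. Hence
$$P(E)-\mathrm{err}_E(h^*)\le P(E)/2+t/25\le0.54t.$$
Any set $E'\subseteq E$ removed from $U$ in step 3 has mass in $(0.75t,t]$. It follows that $\mathrm{err}_{E'}(h^*)\ge P(E')-0.54t\ge P(E')/5$. The removed sets are disjoint, which proves the claim.

If $h^*$ is discarded in some round, then $e(h^*)>e(\bar h)+t/50$. The pair recorded in that round has $\mathrm{err}_U(\bar h)\le\mathrm{err}_U(h^*)$. If $h^*$ is never discarded, the last recorded $\bar h$ differs from $h^*$ on mass at most $\varepsilon$ within $U$. ∎

**Phase 2.** Let $\Delta=U^c$ have mass $M\le10\beta$. We seek $h$ with
$$z:=\mathrm{err}_\Delta(h)-\mathrm{err}_\Delta(h^*)\le\varepsilon.$$
If $M\le\varepsilon$, any $h$ works. If $d\le A$, empirical risk minimization on $\tilde O(dB^2)$ labeled draws from $\Delta$ works.

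Otherwise run SBA on $Q=P(\cdot\mid\Delta)$ with $\alpha=c_1/A$, $\gamma=c_1/B$ and accuracy $\varepsilon_Q=c_1\varepsilon/M$. Let $h\in\mathbb C$ maximize $\sum_ig_ih(x_i)$, and put $\varphi=(h^*-h)/2$. The estimate of $\mathbb E_Q[f\varphi]=z/M$ is nonpositive. Pointwise we have $|f\varphi|\le(-fh)_++(-fh^*)_+$, so (1) gives $M\,\mathbb E_Q|f\varphi|\le z+4a$. Theorem 3(a) now yields
$$z\le\frac1{400}\Big(\varepsilon+\frac{z+4a}{A}+\frac MB\Big),$$
and hence $z\le\varepsilon$. Repeat this $O(\log(1/\delta))$ times and keep all candidates. With probability $1-\delta/6$, one of them has error at most $\mathrm{err}(h^*)+2\varepsilon\le4\beta$.

For the cost, put $m=\min\{B,(1+K)A\}$. Then $N\varepsilon_Q=\tilde O(dm+AB)$ and $1/\varepsilon_Q=O(B)$. So $N=\tilde O(dBm+AB^2)$, and bisection uses $\tilde O(AB^2)$ labels. There is no audit if $\rho\le c_1^2\varepsilon^2/2$. Otherwise the number of audited points is
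$$\tilde O\big(N\varepsilon_Q\min\{1/\varepsilon_Q,KA\}\big)=\tilde O\big(d\min\{B,KA\}^2+AB^2\big).$$

**Phase 3.** There are $\tilde O(1)$ candidates. Suppose that candidates $u,v$ disagree on mass $p$, so that $p\le\mathrm{err}(u)+\mathrm{err}(v)$. If $p\le\varepsilon$, set $e(u,v)=0$. Otherwise use $\tilde O(B^2)$ labels from their disagreement region to compute an estimate $e(u,v)$ of $\mathrm{err}(u)-\mathrm{err}(v)$ to within $p/(4B)$. All estimates are accurate with probability $1-\delta/6$. Output a minimizer of $\max_ve(u,v)$.

Let $u^*$ be the best candidate, and put $z_u=\mathrm{err}(u)-\mathrm{err}(u^*)$. Each estimate has error at most $3\varepsilon+(z_u+z_v)/4$. Thus $\max_ve(u^*,v)\le3\varepsilon$, while $e(u,u^*)\ge\frac34z_u-3\varepsilon$. The output therefore has $z_u\le8\varepsilon$.

Its excess error is at most $10\varepsilon$ under $P$, and at most $12\varepsilon$ under the true distribution. Summing the costs of the three phases proves Theorem 4. ∎

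## Appendix E: Proof for Boost-SBA

We may assume that $\varepsilon$ is smaller than an absolute constant. Put $\Lambda=\ln(1/\varepsilon)$ and $k=\lceil\Lambda\rceil$.

Marginals of an isotropic log-concave distribution are isotropic log-concave. In one dimension the density is at most 1 and $\Pr[|X|>s]\le e^{1-s}$ [16]. In dimension $k$ the density is at most $C^k$ for an absolute constant $C$ [9, 14]. Hence there is an absolute constant $c>0$ such that, for $N\ge\mathrm{poly}(d/\varepsilon)$, the sample has the following properties with probability $0.99$:

- **(P1)** $P_N[(w\cdot x)^2\mathbf 1\{|w\cdot x|>10\Lambda\}]\le\varepsilon^2$ for every unit vector $w$.
- **(P2)** $P_N[|w\cdot x-s|\le\varepsilon]\le3\varepsilon$ for every unit vector $w$ and real $s$.
- **(P3)** $P_N[\|\Pi x-z\|^2\le2ck]\le2\varepsilon$ for every orthogonal projection $\Pi$ of rank $k$ and every $z$.

The population versions hold with slack by the stated tail and density bounds. Uniform convergence transfers them to the sample. For (P1), first truncate at $\|x\|=O(\sqrt d\log N)$, which with high probability affects no sample point.

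**Lemma 11.** Assume (P1)–(P3). Let $y_i\in\{-1,1\}$ be labels and $\omega_i\in[0,1]$ weights, with $M=P_N\omega\ge C_2\varepsilon\Lambda^2$ for a large absolute constant $C_2$. Suppose that a halfspace $h^*$ has $P_N[\omega\mathbf 1\{y\ne h^*\}]\le\varepsilon$. Then in polynomial time one can find $h:\mathbb R^d\to[-1,1]$ with $P_N[\omega yh]\ge\varepsilon$. It is a clipped affine function times the indicator of $O(\Lambda)$ quadratic inequalities.

*Proof.* If $h^*$ is constant, one of the two constant functions works. Otherwise let $h^*=\mathrm{sign}(\ell)$, where $\ell$ is affine with unit gradient $w$.

*Filtering.* Let $T=\lceil4\Lambda\rceil$ and $\nu_0=\omega P_N$. Given $\nu_s$, let $m_s$ and $\Sigma_s$ be the mean and covariance of its normalization. Let $\Pi_s$ project onto the eigenvectors of $\Sigma_s$ with eigenvalue less than $c$. Obtain $\nu_{s+1}$ by deleting the points with
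$$\|\Sigma_s^{-1/2}\Pi_s(x-m_s)\|^2>2kT.$$

Suppose that $\nu_s$ has mass at least $M/2$. By (P1) and (P2),
$$\|m_s\|\le11\Lambda,\qquad(\varepsilon^2/2)I\preceq\Sigma_s\preceq101\Lambda^2I.\tag{6}$$
Moreover $\Pi_s$ has rank less than $k$. Otherwise Markov's inequality would put half of $\nu_s$ in a set of the form in (P3). By Markov's inequality again, the step deletes at most a $1/(2T)$ fraction of $\nu_s$. By induction, all of $\nu_0,\dots,\nu_T$ have mass at least $M/2$.

*A good step.* Let $\sigma_s^2=w^\top\Sigma_sw$. By (6), the variance cannot halve $T$ times. So some $s<T$ has $\sigma_{s+1}^2\ge\sigma_s^2/2$. Let $\mathbb E$ denote expectation under the normalized $\nu_{s+1}$, and put $S^2=\mathbb E\ell^2\ge\sigma_s^2/2$.

Write $w=u+v$ with $u=\Pi_sw$. Then $\sigma_s^2\ge u^\top\Sigma_su+c\|v\|^2$, so $\|v\|=O(S)$. On the surviving points,
$$|u\cdot(x-m_s)|\le\sigma_s\sqrt{2kT}=O(\Lambda S).$$
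Let $\zeta(x)=|v\cdot x|\,\mathbf 1\{|v\cdot x|>10\Lambda\|v\|\}$. By (P1), $\mathbb E\zeta^2=O(\varepsilon S^2)$. By (6), the surviving points satisfy $|\ell(x)-\ell(m_s)|\le O(\Lambda S)+\zeta(x)$. Taking $L_2$ norms shows that $|\ell(m_s)|=O(\Lambda S)$. Therefore, for an absolute constant $C_3$,
$$|\ell(x)|\le C_3\Lambda S+\zeta(x)\quad\text{on the support of }\nu_{s+1}.$$

Multiplying by $|\ell|$ and taking expectations gives $\mathbb E|\ell|\ge S/(2C_3\Lambda)$. Points with $y\ell<0$ have probability at most $2\varepsilon/M$. For large $C_2$ and small $\varepsilon$ it follows that
$$\mathbb E[y\ell]\ge\frac{S}{2C_3\Lambda}-\frac{4\varepsilon}{M}C_3\Lambda S-2\mathbb E\zeta\ge\theta S,\qquad\text{where }\theta=\frac1{4C_3\Lambda}.$$

*The hypothesis.* Least squares finds an affine $\hat\ell$ with $\mathbb E\hat\ell^2=1$ and $\mathbb E[y\hat\ell]\ge\theta$. Let $h$ be $\theta\hat\ell/2$ clipped to $[-1,1]$ on the points that pass filters $0,\dots,s$, and let $h=0$ elsewhere. Since $(|z|-1)_+\le z^2/4$, we have $\mathbb E[yh]\ge\theta^2/4$. Hence $P_N[\omega yh]\ge M\theta^2/8\ge\varepsilon$.

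The algorithm tries every $s$ and both constant functions, and returns the best. ∎

**Proof of Theorem 6.** Run SBA with $\alpha=1/4$, $\gamma=\varepsilon$ and $D$ a sufficiently large polynomial in $d/\varepsilon$. This uses $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ labels. Define $\mathcal L_g(h)=P_N(-gh)_+$ and $\mathcal L_f(h)=P_N(-fh)_+$. By Theorem 3(b), every classifier $h$ satisfies
$$\mathcal L_g(h)\le\tfrac32\mathcal L_f(h)+O(\varepsilon),\qquad\mathcal L_f(h)\le2\mathcal L_g(h)+O(\varepsilon).\tag{7}$$
By (1) and Hoeffding's inequality, $\mathcal L_g(h^*)=O(\varepsilon)$. For the remaining steps, including (P1)–(P3), enlarge $\varepsilon$ by an absolute constant factor so that $\mathcal L_g(h^*)\le\varepsilon$.

We boost with the weights of [7]. Put $y_i=\mathrm{sign}(g_i)$, start with $H=0$, and let
$$\omega_i=|g_i|\min\{1,e^{-y_iH(x_i)}\}.$$
While $P_N\omega\ge C_2\varepsilon\Lambda^2$, take $h$ from Lemma 11 and set $H\leftarrow H+\varepsilon h$. The lemma applies because $\omega_i\le|g_i|$.

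Let $\chi(z)=e^{-z}$ for $z\ge0$ and $\chi(z)=1-z$ for $z<0$. Its derivative is 1-Lipschitz. The potential $P_N[|g|\chi(yH)]$ is nonnegative, starts at no more than 1, and falls by at least $\varepsilon^2-\varepsilon^2/2$ per round. So there are at most $2/\varepsilon^2$ rounds.

At the end, $\hat h=\mathrm{sign}(H)$ has $\mathcal L_g(\hat h)\le P_N\omega=O(\varepsilon\Lambda^2)$. It belongs to a fixed class of VC dimension $\mathrm{poly}(d/\varepsilon)$ [10]. Uniform convergence, (7) and (1) give the error bound. The concentration events can be given total failure probability $0.02$, so the algorithm succeeds with probability at least $0.88$. ∎

## Appendix F: Proof of Lower Bounds

### F.1 Interleaved Subpopulations

Fix a learner, and with it the pool size $n$. Take $p,\lambda\in(0,1]$, integers $1\le m\le k\le d$, and $\gamma>0$ with $8\gamma m\le1$.

Divide $[0,p]$ into $k$ equal cells, and set $f=-1$ on $(p,1]$. Draw $\sigma\in\{-1,1\}^k$ uniformly. Let $h_\sigma\in\mathbb C$ equal $\sigma_j$ on cell $j$ and $-1$ elsewhere. Divide each cell into $M$ equal atoms, and give each atom an independent type $\theta\in\{-1,0,1\}$. There are two versions.

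- **Version I.** Assign levels $l_j\in\{1,\dots,m\}$ to the cells as evenly as possible. The types $1$ and $-1$ each have probability $\lambda/2$. On an atom of cell $j$, set
$$f=3\gamma l_j\theta+\gamma\sigma_j|\theta|.$$
The oracle orders points by the *nominal value* $3\gamma l_j\theta$. Points of $(p,1]$ have nominal value $-1$.
- **Version II.** In cell $j$, the types $\pm1$ have probabilities $\lambda(1\pm\gamma\sigma_j)/2$, and $f=\theta$. The oracle orders points by $f$.

Ties are broken by position. In both versions, $f$ has expectation $\lambda\gamma\sigma_j$ on cell $j$. Below, $o(1)$ refers to $M\to\infty$.

**Lemma 12.** There is an absolute constant $c>0$ with the following property. Suppose the learner makes at most $ck/(\lambda\gamma^2)$ queries in total or, in Version I, at most $ck/\gamma^2$ label queries. Then with probability at least $1/7-o(1)$,
$$\Pr[\hat h\ne h_\sigma]>p/8\quad\text{and}\quad\mathrm{err}(\hat h)-\mathrm{err}(h_\sigma)>p\lambda\gamma/10 .$$

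*Proof.* With probability $1-o(1)$, no two pool points share an atom. Condition on such a pool and on the learner's coins. Given $\sigma$, the pairs (type, label) of the pool points are independent. Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped.

For the label bound, reveal all types in the pool. They are independent of $\sigma$ and determine all comparisons. Since $|f|\le1/2$ on the cells, a label from cell $j$ has KL divergence $O(\gamma^2)$ between $\sigma$ and $\sigma^j$.

For the total bound, reveal the type and label of a point when it first appears in a query. Each query reveals at most two points. In either version, a point from cell $j$ has divergence $O(\lambda\gamma^2)$.

Points outside cell $j$ contribute no divergence between $\sigma$ and $\sigma^j$. For small $c$, the chain rule therefore shows that the transcript laws satisfy $\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le k/2$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$.

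Let $W$ be the fraction of $[0,p]$ on which $\hat h\ne h_\sigma$. Pairing $\sigma$ with $\sigma^j$ in each cell gives $\mathbb EW\ge1/4$. Since $W\le1$, we get $\Pr[W>1/8]\ge1/7$.

Given $\sigma$, the types of atoms containing no pool point are independent of $\hat h$. The other atoms have total mass at most $n/M$. By Chebyshev's inequality,
$$\int_0^p\tfrac12f\,(h_\sigma-\hat h)\,dx=p\lambda\gamma W+o(1)\quad\text{in probability.}$$
On $(p,1]$ the classifier $h_\sigma$ makes no errors, so the lemma follows. ∎

Now put $q=p\lambda$ and $\gamma=10\varepsilon/q$, so that Lemma 12 gives excess error greater than $\varepsilon$. The requirement $8\gamma m\le1$ becomes $q\ge80\varepsilon m$. With probability $1-o(1)$ the instance has the following properties.

- In both versions, $\mathrm{err}(h^*)\le\mathrm{err}(h_\sigma)\le p$.
- In Version I, $h_\sigma$ disagrees with a nonzero $f$ on mass $q/2+o(1)$, where $|f|\le3\gamma m$. So the approximation error is at most $16\varepsilon m$.
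- In Version I, only pairs with the same nonzero nominal value inside $[0,p]$ can be misordered. Each such value has mass at most $q/m+o(1)$, and $f$ varies by at most $2\gamma$ on it. So the regret is at most $2\gamma q^2/m+o(1)\le21\varepsilon q/m$. It is zero if $k=m$.
- In Version II, the approximation error is at most $q$ and the regret is zero.

Whenever these bounds imply Conditions 1 and 2, Lemma 12 yields an admissible instance on which the learner fails with probability greater than $1/8$.

### F.2 Hidden Intervals

Let $r\ge8$ be an integer with $p=8\varepsilon r\le1$. Divide $[0,p]$ into $d$ groups of $r$ cells, each cell of length $s=8\varepsilon/d$. Set $f=1$ on one uniformly random cell in each group, and $f=-1$ elsewhere. Then $\mathrm{err}(h^*)=0$.

**Lemma 13.** A learner that uses at most $dr/8$ labels and no comparisons has error greater than $\varepsilon$ with probability at least $1/7$.

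*Proof.* Call a group *open* if its positive cell has not been found and fewer than $r/2$ of its cells have been probed. At most $d/4$ groups receive $r/2$ probes. A probe in an open group succeeds with probability at most $2/r$, so at most $d/4$ such probes succeed in expectation. Thus at least $d/2$ groups remain open in expectation.

Condition on the transcript and consider an open group. If $\hat h=1$ on length at least $2s$ in the group, its error there is at least $s$. Otherwise it covers an expected length of at most $4s/r\le s/2$ of the positive cell. In both cases its error in the group, capped at $s$, has expectation at least $s/2$.

The sum of the capped errors, divided by $8\varepsilon$, lies in $[0,1]$ and has mean at least $1/4$. So it exceeds $1/8$ with probability at least $1/7$. ∎

### F.3 Proof of Theorems 7, 8 and 9

We prove each term separately. In every use of Lemma 12 below, $p=\beta$.

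1. Use Version I with $q=\beta$ and $k=m=\min\{d,\lfloor A/80\rfloor\}$. The regret is zero. Lemma 12 gives $\Omega(B^2\min\{d,A\})$ labels.

2. Let $K\ge C_0$ and $d\ge A$. Use Version I with $k=d$, $m=\lfloor A/80\rfloor$ and $q=\min\{\beta,K\varepsilon m/21\}$. Then $q\ge80\varepsilon m$ and the regret is at most $\rho$. Lemma 12 gives $\Omega(dq^2/\varepsilon^2)=\Omega(d\min\{B,KA\}^2)$ labels and $\Omega(dpq/\varepsilon^2)=\Omega(dB\min\{B,KA\})$ queries. If $d<A$, both bounds follow from item 1.

3. Use Version II with $k=d$, $m=1$ and $q=a$. Lemma 12 gives $\Omega(dAB)$ queries for every $K$. With item 2, this gives the middle term of Theorem 8.

4. Let $K\ge C_0$. Use hidden intervals with $r=\lfloor\min\{K/256,1/(8\varepsilon)\}\rfloor$, and let the oracle always prefer the point further left. Its answers carry no information. It errs only on a positive point paired with a negative point of $[0,p]$, so its regret is at most $4\cdot8\varepsilon\cdot p=256\varepsilon^2r\le\rho$. Lemma 13 gives $\Omega(d\min\{K,1/\varepsilon\})$ labels.

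5. Use hidden intervals with $r=\lfloor1/(8\varepsilon)\rfloor$ and an exact oracle that breaks ties by position. Two labels simulate a comparison, so Lemma 13 gives $\Omega(d/\varepsilon)$ queries.

Items 1–5 prove Theorems 7 and 8.

For Theorem 9, use Version I with $k=d$, $m=1$ and $q=\beta$. The Bayes label of every point is the sign of its nominal value, so the oracle keeps the promise. The approximation error is at most $16\varepsilon$, and Lemma 12 gives $\Omega(dB^2)$ labels. ∎

## Appendix G: Proof of Theorem 5

For the upper bound, pass to a large pool as in Appendix D. Run SBA on the whole pool with $\alpha=\gamma=c_1\mu\varepsilon^{\kappa-1}$ and accuracy $\gamma\varepsilon$. For small $c$ there is no audit, so it uses $\tilde O(\gamma^{-3})$ labels. Let $\hat h\in\mathbb C$ maximize $\sum_ig_ih(x_i)$, and put $z=\Pr[\hat h\ne h^*]$.

Take the pool large enough that passing to the true distribution costs at most $C_1\gamma\varepsilon$. Then Theorem 3(a) gives
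$$\mu z^\kappa\le\mathrm{err}(\hat h)-\mathrm{err}(h^*)\le2C_1\gamma(\varepsilon+z).$$
If $z>\varepsilon$, the right side is at most $\mu\varepsilon^{\kappa-1}z/100$, which is a contradiction.

For the lower bound, use Version I with $\lambda=1$, $p=8\varepsilon$, $\gamma=2\mu p^{\kappa-1}$ and $k=m=\lfloor1/(8\gamma)\rfloor$. Let $\mathbb C$ consist of the $2^k$ classifiers $h_\sigma$. The regret is zero. With probability $1-o(1)$, every $h\in\mathbb C$ satisfies
$$\mathrm{err}(h)-\mathrm{err}(h_\sigma)\ge\frac\gamma2\Pr[h\ne h_\sigma]\ge\mu\Pr[h\ne h_\sigma]^\kappa .$$
By Lemma 12, reaching distance $\varepsilon=p/8$ from $h^*=h_\sigma$ requires $\Omega(k/\gamma^2)=\Omega(\varepsilon^{-(3\kappa-3)})$ labels. ∎
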